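# ONLINE CONVEX OPTIMIZATION WITH EXACT CONSISTENCY: MATCHING UPPER AND LOWER REGRET BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an online learner have no regret at all when its warm start turns out to be optimal, and still learn when it does not? For general Lipschitz losses it cannot. We show that, for an interior warm start and a known horizon, it can if and only if the gradients are equicontinuous. For every concave modulus of continuity and every level of strong convexity, we determine the best regret compatible with this exact consistency, up to universal constants, as a function of the distance to the optimizer. One deterministic algorithm attains the bound simultaneously at all distances smaller than the distance to the boundary. Its regret is also at most $1+\delta$ times that of never leaving the warm start, with no additive term. The algorithm sometimes moves uphill, and we prove that this is necessary. For smooth losses and large horizons $n$, not knowing the distance costs a factor $\Theta(\sqrt{\log n})$. With strong convexity and condition number $\kappa$, the factor is $\Theta(\log\kappa/\log\log\kappa)$, independently of $n$. Well-conditioned losses therefore admit the oracle rate at every distance at once.

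## 1 INTRODUCTION

A deployed model is often already good. Adapting it online should help when it is wrong and cost nothing when it is right. Existing guarantees meet the second requirement only approximately: they give the learner a positive budget to lose against its initialization, and they become trivial as that budget goes to zero.

We study whether the budget is needed. A learner receives a warm start $h$ and faces $n$ convex $L$-Lipschitz losses with sum $F$. Following Anonymous (2027), we measure the warm start by its distance $\varepsilon$ to the minimizers of $F$. An algorithm is *exactly consistent* if its regret is at most zero whenever $\varepsilon=0$.

There is a strong reason to expect such algorithms to be useless. On random linear losses every learner has expected gain zero, so a learner that never loses against $h$ never gains either (Cover, 1967). Anonymous (2027) transfers this obstruction to the distance $\varepsilon$ by appending absolute-value losses that pin the optimizer. That paper concludes that no algorithm matches the known-distance rate uniformly. It leaves open the sharp price of unknown distance and the consistency tradeoff under strong convexity.

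The transfer depends on the kink of the absolute value. Without a kink, an adversary who wants $h$ to be optimal must cancel the gradients it has already played, and a learner can bet on the cancellation. If the cancellation comes, the bet repays the cost of exploration. If it does not, $h$ is suboptimal and some regret is permitted. We turn this observation into an optimal algorithm.

**Contributions.**

- **Learning without a budget.** For every gradient modulus and strong-convexity parameter, we give an exactly consistent algorithm and a matching lower bound at prescribed distances (Theorems 2 and 3). For $\beta$-smooth convex losses its regret is
$$O\Big(\min\Big\{\beta n\varepsilon^2,\ L\varepsilon\sqrt{n\ln(e+\beta\varepsilon\sqrt n/L)}\Big\}\Big).$$
- **The price of unknown distance.** For smooth losses we compute the known-distance minimax regret and the best uniform ratio to it (Theorem 1 and Corollary 3). Under strong convexity this ratio stays bounded as $n$ grows.
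- **Necessary conditions.** Exact consistency forces linear regret if kinks of fixed size are allowed, if the warm start is on the boundary, if the horizon is unknown, or if the learner never moves uphill (Corollary 1 and Proposition 1).

## 2 Related Works

**Comparator-adaptive OCO.** For a budget $b>0$, parameter-free methods have regret
$$b+O\Big(L\|u-h\|\sqrt{n\ln(1+L\|u-h\|\sqrt n/b)}\Big)$$
against every comparator $u$ (McMahan & Orabona, 2014; see also Streeter & McMahan, 2012; Orabona & Pál, 2016). These are the closest upper bounds. A nontrivial guarantee against every comparator cannot have $b=0$, even for linear losses. Our guarantee concerns the realized optimizer. For smooth losses it has $b=L^2/\beta$ inside the logarithm and $b=0$ outside it. The potentials of McMahan & Orabona are convex in the gradient sum, whereas ours is not.

**Safety relative to a baseline.** Even-Dar et al. (2008), Kapralov & Panigrahy (2011), and Sani et al. (2014) combine a small additive loss against a baseline with sublinear regret. Koolen (2013) describes the exact tradeoff for two experts. We replace the additive loss by a fraction of the baseline's own regret.

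**Guarantees indexed by the optimizer.** For a known parametric family under logarithmic loss, luckiness-weighted normalized maximum likelihood shapes regret as a function of the fitted parameter (Grünwald, 2007). Foster et al. (2015) give general sufficient conditions for adaptive rates. Our model and the method of pinning the optimizer come from Anonymous (2027). Our anchors are limited by the gradient modulus, so the learner can profit from them, and the lower bound must account for that profit. The ratio in Corollary 3 is an online analogue of the price of adaptivity of Carmon & Hinder (2024).

**Tools.** We use the projection reduction of Cutkosky & Orabona (2018), the addition of iterates from Cutkosky (2019), and standard algorithms for curved losses (Cesa-Bianchi & Lugosi, 2006; Hazan et al., 2007). The uphill step rests on the pathwise convexity inequality behind Tanaka's formula. The known-distance lower bound localizes the quadratic game of Abernethy et al. (2008).

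## 3 One-Task Setup

The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, has diameter $D$, and contains the ball $B(h,r)$ for some $r>0$. In round $i$ the learner plays $w_i\in\mathcal K$ and receives a subgradient $g_i$ of a convex loss $\ell_i:\mathbb R^d\to\mathbb R$ at $w_i$. Put $F=\sum_{i\le n}\ell_i$ and $F^\star=\min_{\mathcal K}F$, and let $w^\dagger$ be the minimizer closest to $h$. Define
$$r_n=\sum_{i\le n}\ell_i(w_i)-F^\star,\qquad \varepsilon=\|w^\dagger-h\|,\qquad \Delta=F(h)-F^\star .$$
Thus $\Delta$ is the regret of staying at $h$.

On $\mathcal K$, each loss is $\mu$-strongly convex, where $\mu\ge0$, and has subgradients of norm at most $L$. Its subgradients $g,g'$ at distinct points $w,w'\in\mathcal K$ satisfy
$$\|g-g'\|\le\omega(\|w-w'\|),\qquad \omega(s)=\mu s+\omega_0(s)>0,$$
where $\omega_0:(0,\infty)\to[0,2L]$ is concave and nondecreasing. The choice $\omega_0\equiv2L$ imposes no restriction. The choice $\omega_0(s)=\min\{(\beta-\mu)s,2L\}$ gives exactly the $\beta$-smooth losses. A *task* is a fixed sequence of $n$ losses from the class.

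The learner knows $n,L,\mu,\omega,r$, but neither $\varepsilon$ nor $\Delta$. It is **exactly consistent** if $\mathbb E[r_n]\le0$ on every task with $\varepsilon=0$. For $\delta\in(0,1]$, it is **$\delta$-safe** if $\mathbb E[r_n]\le(1+\delta)\Delta$ on every task. Safety implies exact consistency.

Our upper bounds are deterministic. Our lower bounds allow randomized learners that observe entire losses. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal. Expressions involving $1/\mu$ are read as limits when $\mu=0$.

## 4 Known-Distance Benchmark

We first identify the rate that an adaptive method should aim for. Let $\mathfrak R^\star(\varepsilon)$ be the minimax expected regret when the learner is told that the distance is at most $\varepsilon$. By the *smooth setting* we mean $\beta$-smooth losses with
$$n\ge2,\qquad r\ge\frac{L}{\beta\sqrt n},\qquad L\ge16\mu D .$$
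The second condition holds for any interior warm start once $n$ is large. The third strengthens the necessary inequality $\mu D\le2L$ by a constant factor.

**Theorem 1 (Oracle rate for smooth losses).** *In the smooth setting, for $0\le\varepsilon\le D$,*
$$\mathfrak R^\star(\varepsilon)\asymp\min\Big\{\beta n\varepsilon^2,\ \frac{L^2}{\mu}\ln\Big(1+\frac{\mu\varepsilon\sqrt n}{L}\Big)\Big\}.$$
*For $\mu=0$ the second term is $L\varepsilon\sqrt n$.*

*Proof idea.* Staying at $h$ gives the first term, and tuned gradient descent gives the second. For the lower bound, random quadratics make a regularized leader follow a martingale within distance $\varepsilon$ of $h$. The remaining rounds make its final position optimal.

Since $\mathfrak R^\star(0)=0$, an algorithm within any finite factor of this benchmark must be exactly consistent.

## 5 Unknown Distance

We return to a general modulus. Fix $\delta\in(0,1]$. For $0<\rho\le\varepsilon$ write $\Lambda_\rho=\ln\frac{e\varepsilon}{\delta\rho}$, and set
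$$\Phi_R(\varepsilon)=\inf_{0<\rho\le\min\{\varepsilon,R\}}\Big\{n\varepsilon\,\omega(\rho)+\min\Big\{L\varepsilon\sqrt{n\Lambda_\rho},\ \frac{L^2\Lambda_\rho}{\mu}\Big\}\Big\},$$
$$\Psi(\varepsilon)=\min\{n\varepsilon\,\omega(\varepsilon),\ \Phi_\infty(\varepsilon)\}.$$
The first term of $\Phi_R$ is the cost of waiting until the gradient sum exceeds $n\omega(\rho)$, the amount that a displacement of size $\rho$ could explain. The second is the cost of growing that displacement from $\rho$ to $\varepsilon$.

**Theorem 2 (Adaptation without a budget).** *There is a deterministic algorithm, using one subgradient and $O(1+\log n)$ vector operations and projections per round, such that on every task*
$$r_n\le(1+\delta)\Delta\qquad\text{and, if }\varepsilon>0,\qquad r_n\le C\,\Phi_r(\varepsilon).$$
*In particular, it is exactly consistent, and $r_n\le C\,\Psi(\varepsilon)$ whenever $0<\varepsilon<r$.*

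*Proof idea.* The learner earns a budget before spending it. Let $G_i$ be the sum of the first $i$ gradients. While $\|G_i\|$ is below a threshold $\Theta$, the learner stays at $h$. In an intermediate range it moves uphill, in the direction $+G_i$. Farther out it moves downhill. These displacements have norm at most $\rho$, and they are balanced so that one of two things happens.

If $\|G_i\|$ becomes large, the learner is strictly ahead of $h$. It then passes its winnings to a standard budgeted algorithm. Otherwise its linearized loss against $h$ is at most $\rho(\|G_n\|-\Theta)_+$. When this debt is positive, we compare with the *uphill* point $h+v$, where $v=\rho G_n/\|G_n\|$. Convexity gives
$$\sum_i\ell_i(w_i)\le F(h+v)-\Theta\rho .$$
If $h$ is optimal and $\Theta\ge n\omega(\rho)$, the right side is at most $F(h)$. This certificate survives both the addition of iterates and exponential weighting, so all scales can run together.

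The rate cannot be improved at even one distance.

**Theorem 3 (Lower bound at a prescribed distance).** *Assume $L\ge16\mu D$. For every $\delta$-safe algorithm and every $\varepsilon\in(0,D/2]$, some task with distance exactly $\varepsilon$ has*
$$\mathbb E[r_n]\ge c\,\Psi(\varepsilon).$$
*With $\delta=1$, the conclusion holds for every exactly consistent algorithm.*

*Proof idea.* Halfway through the task, the adversary can still make $h$ optimal. The modulus determines how much the learner can recover while this happens, and so limits its debt. A martingale argument then limits its gain on an unlikely run of gradients. On that run the adversary places the optimizer at distance $\varepsilon$.

On $(0,r)$ there is therefore a single best regret profile among exactly consistent algorithms, up to constants. We also obtain a dichotomy.

**Corollary 1 (When exact consistency permits learning).** *Fix $\mathcal K,h,L,\mu,\omega$ with $L\ge16\mu D$. Exactly consistent algorithms can have worst-case regret $o(n)$ if and only if $\omega(0+)=0$. In the following cases, the optimal order in $n$ is:*

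| Modulus near zero | $\mu=0$ | $\mu>0$ |
|---|---|---|
| of order $s^\nu$, $0<\nu\le1$ | $\sqrt{n\ln n}$ | $\ln n$ |
| of order $1/\ln(1/s)$ | $n^{2/3}$ | $\sqrt n$ |
| bounded away from zero | $n$ | $n$ |

The safety guarantee uses the modulus only through the inequality
$$F(h+v)+F(h-v)-2F(h)\le2n\|v\|\,\omega(\|v\|),\qquad 0<\|v\|\le r .$$
It therefore also covers individually nonsmooth losses whose sum is sufficiently flat near $h$.

## 6 Smoothness, Sensitivity, and Strong Convexity

For smooth losses the optimal profile has a closed form, and the bounds match beyond radius $r$.

**Corollary 2 (Optimal profile for smooth losses).** *In the smooth setting, put $\Lambda=\ln(e+\beta\varepsilon\sqrt n/L)$ and*
$$\Psi_\beta(\varepsilon)=\min\Big\{\beta n\varepsilon^2,\ Ln\varepsilon,\ L\varepsilon\sqrt{n\Lambda},\ \frac{L^2\Lambda}{\mu}\Big\}.$$
*One algorithm has $r_n\le C\Psi_\beta(\varepsilon)$ on every task. For each $\varepsilon\in(0,D/2]$, every exactly consistent algorithm has $\mathbb E[r_n]\ge c\Psi_\beta(\varepsilon)$ on some task at distance $\varepsilon$.*

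Small errors in the warm start thus have a quadratic cost, of the same order as for the oracle. The linear sensitivity proved by Anonymous (2027) does not occur for smooth losses.

Let $\Gamma$ be the infimum of the factors $\Gamma'$ for which some algorithm satisfies $\mathbb E[r_n]\le\Gamma'\,\mathfrak R^\star(\varepsilon)$ on all tasks.

**Corollary 3 (Price of unknown distance).** *Consider the smooth setting. If $\mu=0$, then*
$$\Gamma\asymp\min\Big\{\sqrt n,\ \sqrt{\ln(e+\beta D\sqrt n/L)}\Big\}.$$
*If $\mu>0$ and $\kappa=\beta/\mu$, then*
$$\Gamma\lesssim\frac{\ln(16\kappa)}{\ln\ln(16\kappa)},$$
*and the reverse inequality holds whenever $\mu D\sqrt n/L\ge2\sqrt{\ln(16\kappa)}$.*

As $\beta\to\infty$, the first expression becomes $\sqrt n$, which quantifies the impossibility of uniform adaptation for nonsmooth losses. For bounded $\kappa$, uniform adaptation is possible.

## 7 Obstructions: Boundaries, Horizons, and Descent

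The algorithm uses an interior warm start, a known horizon, and uphill moves. None of these can be dropped.

**Proposition 1 (Three obstructions).** *Let $\mathcal K$ be an interval, $\mu=0$, and $\beta>0$. An algorithm that is exactly consistent on $\beta$-smooth tasks has worst-case expected regret at least $LD\lfloor n/2\rfloor/16$ in each of the following cases:*

1. *The warm start is an endpoint of $\mathcal K$.*
2. *The algorithm does not use the horizon and is exactly consistent for every horizon.*
3. *Its actions always satisfy $(w_i-h)\sum_{j<i}g_j\le0$.*

The third case includes dual averaging and the usual coin-betting methods centered at $h$, however they are tuned.

## 8 Limitations and Conclusion

The algorithm needs $n,L,\mu$, a valid modulus, and an interior radius. We have not optimized constants or run experiments. When $\varepsilon\ge r$, the general upper and lower bounds can differ through the constraint $\rho\le r$, so the exact effect of a nearby boundary remains open. Bandit feedback is also untreated.

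Within this scope, the cost of exact consistency is determined up to universal constants. Competing with the realized optimizer is strictly easier than competing with every comparator, and the gradient modulus measures the difference.

## REFERENCES

J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

Anonymous. Online convex optimization with warm starts: Upper and lower regret bounds. Submission to *ICLR*, 2027.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

T. M. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 1967.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

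A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.

P. D. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

W. M. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

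A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.

## A Notation and Reusable Proof Tools

Translate so that $h=0$. Multiplying the losses by a constant multiplies $L,\mu,\omega$ and all regret bounds by that constant, so we may normalize $L$. Write $x_+=\max\{x,0\}$ and $G_i=\sum_{j\le i}g_j$, and read $s\,\omega(s)$ as $0$ at $s=0$. Concavity gives $\omega(ts)\le t\omega(s)$ for $t\ge1$, and likewise for $\omega_0$.

We use three standard facts, each for gradients of norm at most one.

**(i) Projection.** Given $z\in\mathbb R^d$, play $w=\Pi_{\mathcal K}(z)$. Let $\nu$ be the unit vector along $z-w$, or $0$ if $z=w$, and put $\tilde g=(g+\nu)/2$. Then $\|\tilde g\|\le1$. For $x\in\mathcal K$ we have $\langle\nu,w-x\rangle\ge0$, so
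$$\langle g,w-x\rangle\le\langle g,z-x\rangle+\|z-w\|\le2\langle\tilde g,z-x\rangle .$$

**(ii) Gradient descent.** On at most $n$ losses that are $\mu$-strongly convex, projected gradient descent from $0$ with steps $1/(\lambda+\mu i)$ has regret against $u\in\mathcal K$ at most
$$\frac\lambda2\|u\|^2+\frac1{2\mu}\ln\Big(1+\frac{\mu n}{\lambda}\Big).$$

**(iii) Exponential weights.** Let $\mu>0$. If $f$ has Hessian $\mu I$ and $\|\nabla f\|\le1$ on $\mathcal K$, then $e^{-\mu f}$ is concave there. On such losses, take the exponentially weighted average of experts with rate $\mu$ and prior $\pi$. If the experts have cumulative losses $M_j$, its cumulative loss is at most
$$-\frac1\mu\ln\sum_j\pi_je^{-\mu M_j}\le\min\Big\{\sum_j\pi_jM_j,\ \min_j\Big(M_j+\frac1\mu\ln\frac1{\pi_j}\Big)\Big\}.$$

The next bound is due to McMahan & Orabona (2014), up to constants. We include a short proof.

**Lemma 1 (Spending a budget).** *For each $b>0$ there is an unconstrained learner such that, for any sequence of at most $n$ vectors with $\|g_i\|\le1$ and any $u\in\mathbb R^d$,*
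$$\sum_i\langle g_i,z_i-u\rangle\le b+8\|u\|\sqrt{n\ln(1+\|u\|\sqrt n/b)} .$$

*Proof.* Pad the sequence with zeros. Set $s_i=2(n+i)$ and $W_0=b$. Play $z_i=-W_{i-1}G_{i-1}/s_i$, and let $W_i=W_{i-1}-\langle g_i,z_i\rangle$. Then $W_i=W_{i-1}(1+y_i)$, where $y_i=\langle G_{i-1},g_i\rangle/s_i\in[-\frac12,\frac12]$. We have
$$\frac{\|G_i\|^2}{2s_i}-\frac{\|G_{i-1}\|^2}{2s_{i-1}}\le y_i-\frac{\|G_{i-1}\|^2}{s_is_{i-1}}+\frac1{2s_i}\le y_i-y_i^2+\frac1{4n}\le\ln(1+y_i)+\frac1{4n}.$$
With $x=\|G_n\|/\sqrt n$, summation gives $W_n\ge\frac b2e^{x^2/8}\ge\frac b4xe^{x^2/16}$. The regret equals $b-W_n-\langle G_n,u\rangle$, so it is at most
$$b+x\Big(\|u\|\sqrt n-\frac b4e^{x^2/16}\Big).$$
The bracket is positive only if $x^2<16\ln(4\|u\|\sqrt n/b)\le64\ln(1+\|u\|\sqrt n/b)$. ∎

Define the penalty $P(s)=2ns\,\omega(s/\delta)$, with $P(0)=0$.

**Lemma 2 (Flatness).** *Every task satisfies the following.*

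*(a) If $\varepsilon<r$, then $F(w)-F^\star\le n\|w-w^\dagger\|\,\omega(\|w-w^\dagger\|)$ for $w\in\mathcal K$. In particular, $\Delta\le n\varepsilon\omega(\varepsilon)$.*

*(b) If $\|v\|\le\delta r$, then $F(v)-P(\|v\|)-F^\star\le(1+\delta)\Delta$.*

*Proof.* (a) The minimizer $w^\dagger$ is interior, so there are $g_i^\dagger\in\partial\ell_i(w^\dagger)$ with sum zero. For $g_i'\in\partial\ell_i(w)$, convexity gives $F(w)-F^\star\le\sum_i\langle g_i'-g_i^\dagger,w-w^\dagger\rangle$. Apply the modulus.

(b) Put $x=v/\delta$, so that $\pm x\in\mathcal K$. The subgradient inequalities at $\pm x$ give
$$F(x)+F(-x)-2F(0)\le n\|x\|\omega(2\|x\|)\le2n\|x\|\omega(\|x\|).$$
Also $F(0)-F(-x)\le\Delta$. By convexity,
$$F(v)-F(0)\le\delta\,(F(x)-F(0))\le\delta\Delta+P(\|v\|).\qquad∎$$

## B Proofs

### B.1 Earning a Budget

**Lemma 3.** *Fix $\rho>0$ and $\Theta\ge1$. Put $\theta_i=\sqrt{\Theta^2+i}$ and $b=\rho\Theta^2/(4\theta_n)$. For vectors with $\|g_i\|\le1$, say that the process* triggers *after the first round $i\le n$ with $\|G_i\|\ge7\theta_i$. Let $\tau$ be that round, or $n$ if there is none. Then $\|G_\tau\|\le8\theta_\tau$, and there is a learner with $\|z_i\|\le\rho$ for $i\le\tau$ such that*
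$$\sum_{i\le\tau}\langle g_i,z_i\rangle\le\begin{cases}-b&\text{if the process triggers,}\\ \rho\,(\|G_n\|-\Theta)_+&\text{otherwise.}\end{cases}$$

*Proof.* The bound on $G_\tau$ follows from $\theta_\tau\ge1$. Define
$$U_i(G)=\sum_{j=1}^i\frac{(\|G\|-\theta_j)_+}{2\theta_j},\qquad Q_i(G)=\frac12(\|G\|-3\theta_i)_+^2,\qquad\gamma=\frac\rho{4\theta_n}.$$
Play
$$z_i=\gamma\,\big(\nabla U_i(G_{i-1})-\nabla Q_i(G_{i-1})\big),$$
where $\nabla U_i$ denotes any subgradient. The first term moves uphill and the second moves downhill.

**Step 1: The uphill term pays for the downhill term.** Let $I_i$ be the indicator of $\|G_{i-1}\|\ge2\theta_i$. The function $U_i$ is convex, and $U_i(G_{i-1})\ge U_{i-1}(G_{i-1})+I_i/2$. Hence
$$\langle g_i,\nabla U_i(G_{i-1})\rangle\le U_i(G_i)-U_{i-1}(G_{i-1})-I_i/2 .$$
The function $Q_i$ is half the squared distance to a ball, so it is $1$-smooth. If $I_i=0$, then $Q_i(G_{i-1})$, $\nabla Q_i(G_{i-1})$, and $Q_i(G_i)$ all vanish. Since $Q_i\le Q_{i-1}$, in either case
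$$-\langle g_i,\nabla Q_i(G_{i-1})\rangle\le Q_{i-1}(G_{i-1})-Q_i(G_i)+I_i/2 .$$
The indicators cancel, and summation gives
$$\sum_{i\le\tau}\langle g_i,z_i\rangle\le\gamma\,\big(U_\tau(G_\tau)-Q_\tau(G_\tau)\big).\tag{1}$$

**Step 2: Evaluate the potential.** Since $1/(2\theta_j)\le\theta_j-\theta_{j-1}$, we have
$$\|\nabla U_i\|\le\theta_i,\qquad U_i(G)\le\theta_i(\|G\|-\Theta)_+ .$$
Together with (1), this proves the untriggered case.

For $i\le\tau$ we also have $\|\nabla Q_i(G_{i-1})\|\le4\theta_i$. Both gradients are nonnegative multiples of $G_{i-1}$, so $\|z_i\|\le4\gamma\theta_i\le\rho$.

At a trigger, $x=\|G_\tau\|/\theta_\tau\ge7$. The right side of (1) is then at most $\gamma\theta_\tau^2\,(x-(x-3)^2/2)\le-\gamma\theta_\tau^2\le-b$. ∎

### B.2 The Convex Learner

Define the nondecreasing function
$$\psi(x)=x\inf_{0<\rho\le r}\Big\{n\omega(\rho)+\sqrt{n\ln(e+x/(\delta\rho))}\Big\}.$$

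**Lemma 4.** *There is a learner with actions $x_i\in\mathcal K$ with the following property. For every sequence of convex losses $f_i$ with subgradient norms at most one, there is a vector $v$ with $\|v\|\le\delta r/2$ such that*
$$\sum_if_i(x_i)\le\sum_if_i(u+v)-P(\|v\|)+C\psi(\|u\|)\qquad\text{whenever }u+v\in\mathcal K .\tag{2}$$

*Proof.* **Step 1: One scale.** Take $\rho>0$ and $\Theta\ge\sqrt n$. Run Lemma 3. After a trigger, start Lemma 1 with the earned budget $b$, which is at least $\rho\sqrt n/6$. The gain $-b$ cancels the additive term in Lemma 1. Using $\|G_\tau\|\le8\theta_n\le12\Theta$, we obtain for every $u$
$$\sum_{i\le n}\langle g_i,z_i-u\rangle\le\rho(\|G_n\|-\Theta)_++C\|u\|\Big(\Theta+\sqrt{n\ln(1+\|u\|/\rho)}\Big).\tag{3}$$

**Step 2: All scales.** For $j\ge0$ set $\Theta_j=2^j\sqrt n$ and
$$\rho_j=\max\{\rho\in(0,r/6]:18n\omega(\rho)\le\Theta_j\},$$
with $\rho_j=0$ if the set is empty. Let $J$ be the first index with $\rho_J=r/6$. Concavity gives $\rho_{j+1}\ge\min\{2\rho_j,r/6\}$. Therefore $\sum_{j\le k}\rho_j\le3\rho_k$ for $k\le J$.

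For each $j\le J$ with $\rho_j>0$, run Step 1 with parameters $(\delta\rho_j,\Theta_j)$. Give all copies the same vectors $g_i$, and let $z_i$ be the sum of their actions.

Given $\rho\le r$, the first $j$ with $\Theta_j\ge18n\omega(\rho/6)$ satisfies $j\le J$, $\rho_j\ge\rho/6$, and $\Theta_j\le\sqrt n+36n\omega(\rho)$. Apply (3) with comparator $u$ to this copy and with comparator $0$ to the others. Taking the infimum over $\rho$ yields
$$\sum_i\langle g_i,z_i-u\rangle\le\sum_{j\le J}\delta\rho_j(\|G_n\|-\Theta_j)_++C\psi(\|u\|).\tag{4}$$

**Step 3: Move the comparator uphill.** If the sum on the right of (4) is zero, put $v=0$. Otherwise let $k\le J$ be the largest index with $\Theta_k<\|G_n\|$, and put
$$v=\delta\Big(\sum_{j\le k}\rho_j\Big)\frac{G_n}{\|G_n\|}.$$
Then $\|v\|\le3\delta\rho_k\le\delta r/2$, and the sum equals $\langle G_n,v\rangle-\sum_{j\le k}\delta\rho_j\Theta_j$. Moreover,
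$$\delta\rho_k\Theta_k\ge6n\|v\|\omega(\rho_k)\ge2n\|v\|\omega(\|v\|/\delta)=P(\|v\|).$$
In both cases,
$$\sum_i\langle g_i,z_i-u-v\rangle\le-P(\|v\|)+C\psi(\|u\|).$$

Finally, play $x_i=\Pi_{\mathcal K}(z_i)$ and run the construction on the modified gradients of fact (i). That fact, convexity, and $P\ge0$ give (2). ∎

### B.3 The Strongly Convex Experts

Let $\mu>0$ and $\mu D\le1$. Consider quadratic losses $f_i$ with Hessian $\mu I$ and gradient norms at most one on $\mathcal K$. Fix a radius $E\le D$ with $p=\mu E\sqrt n\ge1$, and fix $0<\rho\le\min\{E,r\}$. Define
$$H(E,\rho)=\mu nE\,\omega(\rho)+\ln\frac{eE}{\delta\rho}.$$
Because $\omega(\rho)\ge\mu\rho$,
$$H(E,\rho)\ge p^2\frac\rho E+1+\ln\frac E\rho\ge2+2\ln p .\tag{5}$$

**Lemma 5.** *There is a learner with actions $x_i\in\mathcal K$ such that, on every such sequence:*

*(a) $\sum_if_i(x_i)\le\sum_if_i(v)-P(\|v\|)$ for some $v$ with $\|v\|\le\delta r$;*

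*(b) $\sum_if_i(x_i)\le\sum_if_i(u)+CH(E,\rho)/\mu$ for all $u\in\mathcal K$ with $E/2\le\|u\|\le E$.*

*Proof.* Run Lemma 3 on the learner's own gradients, with radius $\rho'=\delta\rho/4$ and threshold $\Theta=\max\{2n\omega(\rho),1/(\mu E)\}\ge1$. Its actions lie in $B(0,r)$.

After a trigger, use fact (iii) to mix two experts. One is the constant action $0$, with prior $e^{-\mu b}$. The other is the method of fact (ii) with $\lambda=1/(\mu E^2)$.

(a) If there is a trigger, the first phase gains at least $b$ against $0$, and the second loses at most $b$. Thus $v=0$ works. It also works if there is no trigger and $\|G_n\|\le\Theta$. In the remaining case take $v=\rho'G_n/\|G_n\|$. Then
$$\sum_i\big(f_i(x_i)-f_i(v)\big)\le\sum_i\langle g_i,x_i-v\rangle\le-\rho'\Theta\le-P(\rho').$$

(b) During the first phase, $\|x_i-u\|\ge E/4$. By strong convexity, the regret of that phase is at most
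$$8\theta_\tau(\rho'+\|u\|)-\frac{\mu\tau E^2}{32}\le10E(\Theta+\sqrt\tau)-\frac{\mu\tau E^2}{32}\le10E\Theta+\frac{800}\mu\lesssim\frac{H(E,\rho)}\mu .$$
Since $\theta_n\le\Theta+\sqrt n\le2p\Theta$, the earned budget satisfies $\mu b\ge\delta\rho/(32pE)$. Also $1/(1-e^{-x})\le1+1/x$ for $x>0$. The second phase therefore has regret at most
$$\frac1\mu\Big[\ln\Big(1+\frac{32pE}{\delta\rho}\Big)+\frac12+\frac12\ln(1+p^2)\Big].$$
By (5), this is $O(H(E,\rho)/\mu)$. ∎

### B.4 Adaptation Without a Budget

*Proof of Theorem 2.* Normalize $L=1/3$, so that $\mu D\le2/3$. After playing $w_i$, form the surrogate
$$f_i(x)=\ell_i(w_i)+\langle g_i,x-w_i\rangle+\frac\mu2\|x-w_i\|^2 .$$
On $\mathcal K$ we have $f_i\le\ell_i$ and $\|\nabla f_i\|\le1$. Also $f_i(w_i)=\ell_i(w_i)$. The additive constant affects no update, so the algorithm only needs $g_i$.

**Step 1: The algorithm.** All experts run on the surrogates. Expert $0$ is the learner of Lemma 4.

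For each $E\in\{D,D/2,D/4,\dots\}$ with $\mu E\sqrt n\ge1$, choose $\rho_E\le\min\{E,r\}$ so that $H_E=H(E,\rho_E)$ is within a factor two of its infimum. Add the learner of Lemma 5 with prior $\pi_E=e^{-2H_E}$.

If there are no such radii, follow expert $0$ and put $\bar\pi=0$. Otherwise let $H_*=\min_EH_E$, attained at $(E_*,\rho_*)$. By (5), $\sum_Ee^{-H_E}\le1/2$, so
$$\bar\pi:=\sum_E\pi_E\le\tfrac12e^{-H_*}.$$
Give expert $0$ the prior $1-\bar\pi$ and play the average from fact (iii). Both the number of radii and the index $J$ in Lemma 4 are $O(1+\log n)$.

Let $M_j$ be the cumulative surrogate loss of expert $j$ minus $F^\star$.

**Step 2: Safety.** Apply (2) with $u=0$ to expert $0$, and Lemma 5(a) to the other experts. Since $f_i\le\ell_i$, Lemma 2(b) gives $M_j\le(1+\delta)\Delta$ for every $j$. Fact (iii) then gives $r_n\le(1+\delta)\Delta$.

For the rest of the proof, let $\varepsilon>0$ and fix $0<\rho\le\min\{\varepsilon,r\}$.

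**Step 3: The square-root branch.** If $\varepsilon\le r/2$, use (2) with $u=w^\dagger$. The point $w^\dagger+v$ is feasible, and Lemma 2(a) gives $F(w^\dagger+v)-P(\|v\|)\le F^\star$. If $\varepsilon>r/2$, use $u=w^\dagger-v$, whose norm is at most $2\varepsilon$. In both cases,
$$M_0\le C\psi(2\varepsilon)\lesssim n\varepsilon\omega(\rho)+\varepsilon\sqrt{n\Lambda_\rho}.$$

If other experts are present, the two bounds in fact (iii), together with Step 2, give
$$r_n\le(M_0)_++2\bar\pi\min\{1/\mu,\Delta\}.$$
If $\varepsilon\ge\rho_*$, then
$$1/\mu\le E_*\sqrt n\le e^{H_*}\rho_*\sqrt n\le e^{H_*}\varepsilon\sqrt n .$$
If $\varepsilon<\rho_*$, then Lemma 2(a) gives
$$\Delta\le n\varepsilon\omega(\rho_*)\le\frac{\varepsilon H_*}{\mu E_*}\le e^{H_*}\varepsilon\sqrt n .$$
The overhead is therefore at most $\varepsilon\sqrt n$. Since $\Lambda_\rho\ge1$,
$$r_n\lesssim n\varepsilon\omega(\rho)+\varepsilon\sqrt{n\Lambda_\rho}.\tag{6}$$

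**Step 4: The logarithmic branch.** If $\mu\varepsilon\sqrt n<1$, then $\varepsilon\sqrt{n\Lambda_\rho}\le\Lambda_\rho/\mu$, and (6) suffices. Otherwise the grid contains a radius $E\in[\varepsilon,2\varepsilon)$. Lemma 5(b) and fact (iii) give
$$r_n\le M_E+\frac{2H_E}\mu\lesssim\frac{H(E,\rho)}\mu\lesssim n\varepsilon\omega(\rho)+\frac{\Lambda_\rho}\mu .$$

Combining the branches and taking the infimum over $\rho$ proves $r_n\lesssim\Phi_r(\varepsilon)$. For $\varepsilon<r$ we have $\Phi_r(\varepsilon)=\Phi_\infty(\varepsilon)$ and $r_n\le2\Delta\le2n\varepsilon\omega(\varepsilon)$. Hence $r_n\lesssim\Psi(\varepsilon)$. ∎

### B.5 Anchoring Under a Gradient Modulus

From here on, $L=1$ and $\mu D\le1/16$. It suffices to prove lower bounds for deterministic learners that observe entire losses. Indeed, replacing each random action by its mean, given the past losses, produces a deterministic learner. By Jensen's inequality, its regret on every task is at most the original expected regret. Consistency and safety are thus preserved.

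Choose a unit vector $\hat u$ with $(D/2)\hat u\in\mathcal K$. An *exploration loss* has the form
$$w\mapsto-a\xi\langle\hat u,w-x\rangle+\frac\mu2\|w-x\|^2,\qquad 0\le a\le\tfrac18,\quad\xi=\pm1,\quad x\in\mathcal K .\tag{7}$$
It belongs to the class, and its gradient norm is at most $3/16$. Define
$$A(z)=\frac\mu2\|z\|^2+\frac14\int_0^{\|z\|}\omega_0(s)\,ds,\qquad\mathcal B(X)=\sup_{s\ge0}\Big\{Xs-\frac n{16}s\,\omega(s)\Big\}.$$
The function $A$ is convex, and concavity of $\omega$ gives $A(z)\ge\|z\|\omega(\|z\|)/8$. The function $\mathcal B$ is nonnegative and nondecreasing, and
$$\mathcal B(X)\le X\rho\qquad\text{if }X\le n\omega(\rho)/16.\tag{8}$$
In the smooth class, $\omega(s)\ge\min\{\beta s,2\}$, so
$$\mathcal B(X)\le\frac{4X^2}{\beta n}\qquad\text{if }X\le n/8.\tag{9}$$

**Lemma 6.** *Suppose $m\le n/2$ exploration losses with sum $f$ have been played, and the learner has incurred loss $Y$.*

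*(a) For each $u\in\mathcal K$, some continuation makes $u$ the unique optimizer and gives*
$$r_n\ge Y-f(u)-\mathcal B(\|\nabla f(u)\|).$$

*(b) A $\delta$-safe learner satisfies $Y-f(0)\le\delta\,\mathcal B(\|\nabla f(0)\|)$. An exactly consistent learner satisfies this with $\delta=1$.*

*Proof.* We first check the modulus of $A$. Let $0<\|z'\|\le\|z\|$ and $s=\|z-z'\|>0$. By concavity,
$$\Big\|\omega_0(\|z\|)\frac z{\|z\|}-\omega_0(\|z'\|)\frac{z'}{\|z'\|}\Big\|\le\omega_0(s)+2\omega_0(\|z'\|)\min\Big\{1,\frac s{\|z'\|}\Big\}\le3\omega_0(s).$$
At $z'=0$ the corresponding subgradients have norm at most $\omega_0(0+)$, so the same bound holds. Thus $A$ has modulus at most $\omega$. Its subgradient norms on $\mathcal K-\mathcal K$ are at most $9/16$.

(a) In each of the remaining $N=n-m\ge n/2$ rounds, play
$$\ell(w)=A(w-u)-\langle\nabla f(u),w-u\rangle/N .$$
The linear term has slope at most $3/16$, so this loss is admissible. Convexity of $f$ gives $F(w)-F(u)\ge NA(w-u)>0$ for $w\ne u$. Finally, $\ell(u)=0$ and $N\ell(w)\ge-\mathcal B(\|\nabla f(u)\|)$ for all $w$.

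(b) For exact consistency, apply (a) with $u=0$. For safety, continue with $\ell=A$. Then $\Delta\le\mathcal B(\|\nabla f(0)\|)$. Since $A\ge0=A(0)$, we obtain $Y-f(0)\le r_n-\Delta\le\delta\Delta$. ∎

### B.6 Lower Bound at a Prescribed Distance

*Proof of Theorem 3.* **Step 1: A stopped walk.** Suppose $X>0$ and positive integers $k,s$ satisfy
$$X\le ks/8,\qquad4ks^2\le n,\qquad2ks^2\mu\varepsilon\le X .\tag{10}$$
Play losses (7) with $x=0$, $a=X/(ks)$, and independent fair signs, in at most $k$ stages. A stage ends when its signs sum to $\pm s$, or after $2s^2$ rounds. It succeeds if the sum is $+s$. Stop at the first failure.

A simple random walk has expected exit time $s^2$ from $(-s,s)$. By Markov's inequality and symmetry, each stage succeeds with probability at least $1/4$. All stages therefore succeed with probability at least $4^{-k}$.

Every outcome has length $m\le2ks^2\le n/2$, with $f(0)=0$ and $\|\nabla f(0)\|\le X$. Lemma 6(b) gives $Y\le\delta\mathcal B(X)$ on every outcome. Each sign is fresh and the quadratic terms are nonnegative, so $\mathbb E[Y]\ge0$. Hence some fully successful outcome has $Y\ge-4^k\delta\mathcal B(X)$.

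On that outcome put $u=\varepsilon\hat u$. By (10),
$$f(u)=-X\varepsilon+\mu m\varepsilon^2/2\le-X\varepsilon/2,\qquad\|\nabla f(u)\|=X-\mu m\varepsilon\le X .$$
Lemma 6(a) now gives a task at distance exactly $\varepsilon$ with
$$r_n\ge X\varepsilon/2-(1+4^k\delta)\,\mathcal B(X).\tag{11}$$

**Step 2: Choose the scale.** Put $\Xi=\Psi(\varepsilon)/\varepsilon$, so that $\Xi\le n\omega(\varepsilon)\le3n$. Let $T(y)=\min\{\sqrt{ny},y/(\mu\varepsilon)\}$. Let $k_0$ be the largest positive integer with $T(4k_0)\le\Xi/2$, or $1$ if there is none. Then $T(8k_0)>\Xi/2$, which gives
$$\Xi^2\le32nk_0,\qquad\Xi\mu\varepsilon\le16k_0 .\tag{12}$$
Set
$$X=2^{-13}\Xi,\qquad\rho=\frac\varepsilon{32}\min\{1,4^{1-k_0}/\delta\}.$$

If $\rho=\varepsilon/32$, then $n\omega(\rho)\ge n\omega(\varepsilon)/32\ge\Xi/32$. Otherwise $k_0\ge2$ and $\Lambda_\rho=\ln(8e\cdot4^{k_0})\le4k_0$. The definition of $\Psi$ then gives $\Xi\le n\omega(\rho)+\Xi/2$.

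In both cases (8) applies. Also $(1+4^{k_0}\delta)\rho\le\varepsilon/4$. Thus (11) yields $r_n\ge X\varepsilon/4$, provided that (10) holds for some $s$ and some $k\le k_0$.

**Step 3: Choose the stages.** If $8X\ge k_0$, take $k=k_0$ and $s=\lceil8X/k\rceil\le16X/k$. By (12),
$$4ks^2\le1024X^2/k\le n,\qquad2ks^2\mu\varepsilon\le512X^2\mu\varepsilon/k\le X .$$

If $8X<k_0$, $n\ge5$, and $X\ge4\mu\varepsilon$, take $k=\lceil8X\rceil$ and $s=1$. Then $4k\le32X+4\le n$. Since $\mu\varepsilon\le1/32$, also $2k\mu\varepsilon\le(16X+2)\mu\varepsilon\le X$.

It remains to treat $n\le4$ or $X<4\mu\varepsilon$. Exact consistency on $n$ copies of $A$ forces $w_1=0$. On $n$ copies of $A(\cdot-\varepsilon\hat u)$, the regret is therefore at least
$$\frac{\varepsilon\omega(\varepsilon)}8\ge\frac\varepsilon8\max\Big\{\frac\Xi n,\mu\varepsilon\Big\}\gtrsim\varepsilon\Xi=\Psi(\varepsilon).\qquad∎$$

### B.7 Oracle Rate

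*Proof of Theorem 1.* At $\varepsilon=0$, playing $0$ has zero regret, and no learner does better on $n$ copies of $A$. Let $\varepsilon>0$ and $p=\mu\varepsilon\sqrt n$.

**Step 1: Upper bound.** Use fact (ii) with $\lambda=\sqrt n/\varepsilon$ if $p\le1$, and with $\lambda=1/(\mu\varepsilon^2)$ otherwise. The regret is $O(\ln(1+p)/\mu)$.

If $\varepsilon<r$, staying at $0$ costs at most $\beta n\varepsilon^2$ by Lemma 2(a). If $\varepsilon\ge r$, then $\beta n\varepsilon^2\ge\varepsilon\sqrt n\ge\ln(1+p)/\mu$, so the gradient descent bound suffices.

**Step 2: A family of hard tasks.** The function $\mathfrak R^\star$ is nondecreasing, and doubling $\varepsilon$ changes the claimed rate by at most a factor four. We may thus assume $\varepsilon\le D/2$. Suppose
$$0<\lambda\le\frac{\beta n}8,\qquad 0<a\le\frac18,\qquad\sum_{i\le n/2}\frac{a^2}{(\lambda+\mu i)^2}\le\frac{\varepsilon^2}{32}.\tag{13}$$
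For independent fair signs $\xi_i$, let $x_0=\varepsilon/2$ and $x_i=x_{i-1}+a\xi_i/(\lambda+\mu i)$. In round $i$, play (7) with sign $\xi_i$ and center $x_{i-1}\hat u$.

Stop at time $m$, defined as the first $i$ with $|x_i-x_0|\ge\varepsilon/4$, or $\lfloor n/2\rfloor$ if that comes first. By (13), each step is smaller than $\varepsilon/4$, so $x_i\in[0,\varepsilon]$ for $i\le m$. Kolmogorov's inequality gives $m=\lfloor n/2\rfloor$ with probability at least $1/2$.

Completing the square in each round shows that $u=x_m\hat u$ minimizes $f(w)+\frac\lambda2\|w-x_0\hat u\|^2$, with minimum value $-\sum_{i\le m}a^2/(2(\lambda+\mu i))$. In particular, $\|\nabla f(u)\|=\lambda|x_m-x_0|$. This norm is also at most $3m/16\le n/8$. By (9) and (13),
$$\mathcal B(\|\nabla f(u)\|)\le\frac\lambda2(x_m-x_0)^2 .$$
Apply Lemma 6(a) at $u$ and use $\mathbb E[Y]\ge0$ to obtain
$$\mathfrak R^\star(\varepsilon)\ge\frac14\sum_{i\le n/2}\frac{a^2}{\lambda+\mu i}.$$

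**Step 3: Parameters.** If $p\le2$, take $\lambda=\min\{\beta n/8,\sqrt n/\varepsilon\}$ and $a=\lambda\varepsilon/(8\sqrt n)$. Then (13) holds and $\mu n\le8\lambda$. The lower bound is of order $\lambda\varepsilon^2\asymp\min\{\beta n\varepsilon^2,\varepsilon\sqrt n\}$.

If $p>2$, take $\lambda=1/(2\mu\varepsilon^2)$ and $a=1/8$. Then $\mu\le\lambda\le\mu n/8$, and the sum in (13) is at most $a^2/(\lambda\mu)=\varepsilon^2/32$. The lower bound is at least $\ln(1+p^2/3)/(256\mu)$. ∎

### B.8 Consequences

Take $\delta=1$ throughout this subsection.

*Proof of Corollary 1.* For any $\rho\le r$, apply Theorem 2 with scale $\min\{\rho,\varepsilon\}$. It bounds the worst-case regret by a constant times
$$nD\omega(\rho)+\min\Big\{D\sqrt{n\ln(eD/\rho)},\ \frac{\ln(eD/\rho)}\mu\Big\}.$$
If $\omega(0+)=0$, the choice $\rho=r/n$ makes this $o(n)$. Theorem 3 gives the lower bound $c\Psi(D/2)\ge cnD\omega(0+)/2$. This proves the dichotomy and, with the trivial bound $nD$, the last row.

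For the first row, take $\rho=rn^{-1/\nu}$ in the upper bound. In the lower bound, either $\rho\ge n^{-1/(4\nu)}$ and the first term is at least of order $n^{3/4}$, or $\Lambda_\rho$ is at least of order $\ln n$.

For the second row, both bounds reduce to minimizing $n/y+\sqrt{ny}$ over $y\ge1$ when $\mu=0$, and $n/y+y$ when $\mu>0$. ∎

*Proof of Corollary 2.* Put $q=\beta\varepsilon\sqrt n$. For the upper bound choose $\rho=\varepsilon/(e+q)^2$, which is at most $\min\{\varepsilon,r\}$. Then $\Lambda_\rho\le3\Lambda$ and
$$n\varepsilon\omega(\rho)\le\min\{\varepsilon\sqrt n,1/\beta\}\le\min\{\varepsilon\sqrt n,1/\mu\}.$$
Theorem 2 now gives the last two terms of $\Psi_\beta$. Safety gives $r_n\le2n\varepsilon$, and also $r_n\le2\beta n\varepsilon^2$ when $\varepsilon<r$. When $\varepsilon\ge r$, we have $q\ge1$, and so $\varepsilon\sqrt{n\Lambda}\lesssim\beta n\varepsilon^2$.

For the lower bound we show $\Psi\gtrsim\Psi_\beta$, using $\omega(s)\ge\min\{\beta s,1\}$. First, $n\varepsilon\omega(\varepsilon)\ge\Psi_\beta(\varepsilon)$. Next fix $\rho\le\varepsilon$. If $\Lambda_\rho\ge\Lambda/2$, the second term in $\Phi_\infty$ is at least $\Psi_\beta/2$. Otherwise $\rho\ge\varepsilon/\sqrt{e+q}$, and
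$$n\varepsilon\omega(\rho)\ge\min\Big\{n\varepsilon,\frac{q\,\varepsilon\sqrt n}{\sqrt{e+q}}\Big\}\gtrsim\min\{n\varepsilon,\ \beta n\varepsilon^2,\ \varepsilon\sqrt{n\Lambda}\}.$$
Theorem 3 completes the proof. ∎

*Proof of Corollary 3.* A finite ratio requires exact consistency. Both rates change by at most a constant factor on $[D/2,D]$. Theorem 1 and Corollary 2 therefore give
$$\Gamma\asymp\sup_{0<\varepsilon\le D/2}\frac{\Psi_\beta(\varepsilon)}{\mathfrak R^\star(\varepsilon)}.$$

For $\mu=0$, the ratio is of order one when $q\le1$ and of order $\min\{\sqrt n,\sqrt\Lambda\}$ when $q\ge1$. This proves the first claim.

For $\mu>0$, put $p=\mu\varepsilon\sqrt n$ and $\chi=\ln(16\kappa)$. Then $\Lambda=\ln(e+\kappa p)\le\chi+\ln(1+p)$, and the ratio is of order
$$\frac{\min\{\kappa p^2,\ p\sqrt n,\ p\sqrt\Lambda,\ \Lambda\}}{\min\{\kappa p^2,\ \ln(1+p)\}}.$$
This is at most one if the denominator equals $\kappa p^2$. Otherwise, for $p\le\sqrt\chi$, use the numerator $p\sqrt\Lambda$ and the fact that $p/\ln(1+p)$ increases. For $p\ge\sqrt\chi$, use the numerator $\Lambda$. Both cases give $O(\chi/\ln\chi)$.

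Under the additional hypothesis, $p=\sqrt\chi$ corresponds to a distance at most $D/2$, and $n\ge\chi$. At this value the numerator is at least $c\chi$ and the denominator is at most $C\ln\chi$. ∎

### B.9 Obstructions

*Proof of Proposition 1.* Let $m=\lfloor n/2\rfloor$, and play $\ell_i(w)=-\xi_iw/8$ for $m$ rounds. We show in each case that the learner's loss satisfies $Y\le0$ for every sign sequence.

1. Take $\mathcal K=[0,D]$ and continue with the loss $w/8$. Then $0$ is optimal, and the learner's remaining losses are nonnegative. Exact consistency gives $Y\le0$.
2. Lemma 6(b) and (9), applied at any horizon $n'\ge2m$, give $Y\le4G_m^2/(\beta n')$. Let $n'\to\infty$.
3. On linear losses, the sign condition is preserved by taking mean actions. Continue with the loss $-G_mw/(n-m)$, so that $F\equiv0$ and $\varepsilon=0$. The gradient sum keeps the sign of $G_m$ until the task ends, so all remaining losses of the learner are nonnegative. Again $Y\le0$.

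Under fair signs $\mathbb E[Y]=0$, so $Y=0$ for every sign sequence. Choose the constant sequence that favors an endpoint at distance at least $D/2$ from $h$, and finish with zero losses. The regret is at least $mD/16$. ∎
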